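\documentclass[twoside,leqno,twocolumn]{article}
\usepackage[letterpaper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{\Large Simplified Analysis of Full Kernel Matrix Transfer\\ via Shared Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
A student network can be trained to reproduce the kernel matrix of a teacher. Qian, Li and Hu justify an efficient way of doing so with the following theorem: up to the Nystr\"om error, the distance between two full kernel matrices is controlled by the similarities between examples and a few landmark points. Most of their proof is spent on comparing two pseudo inverses. In this work, we give a short proof that makes no such comparison. We take the coefficients that reconstruct one network's features from its landmarks and reuse them in the other network. The residual has a positive semidefinite Gram matrix, which bounds the difference of the kernel matrices from one side, and symmetry gives the other side. The proof covers every truncation rank, including those for which a step of the original argument fails. It also weakens the eigenvalue assumption and lowers the factor on the Nystr\"om error from $2$ to the optimal $\sqrt2$.
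\end{abstract}

\section{Introduction}
Knowledge distillation trains a small student network under the guidance of a large teacher~\cite{HVD}. One useful form of guidance is the kernel matrix, which records the inner products between the features of all $n$ training examples. Since it has $n^2$ entries, matching it directly is expensive.

Qian, Li and Hu~\cite{QLH} replace the kernel matrices $K_S,K_T$ of the student and the teacher by the $n\times m$ matrices $C_S,C_T$ of inner products with $m$ landmark points. Their main result \cite[Theorem~2]{QLH} assumes that $\|C_S\|_F,\|C_T\|_F\le c$ and that all eigenvalues of the two landmark Gram matrices exceed $1$. It concludes that
\begin{equation}\label{eq:goal}
\|K_S-K_T\|_F\le 2\varepsilon+\OO(\|C_S-C_T\|_F),
\end{equation}
where $\varepsilon$ bounds the errors of the two rank-$k$ Nystr\"om approximations and the hidden constant depends on $c$.

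Their proof compares the two approximations. Each contains its own pseudo inverse, and the difference of these is estimated through two eigendecompositions and an exchange argument on the overlaps between eigenvectors. In this work, we avoid that difference by applying a single coefficient matrix to both networks. Our contributions are as follows.
\begin{itemize}
\item We prove Eqn.~\ref{eq:goal} by expanding one square and comparing diagonal entries. No auxiliary lemma or perturbation theorem is required.
\item The same proof gives $\sqrt2\,\varepsilon$ in place of $2\varepsilon$ and uses only the top $k$ eigenvalues. It applies to sampled landmarks and to class centers.
\item We show by examples that the factor $\sqrt2$ and the order of the dependence on $c$ are optimal, and that a direct comparison of the two rank-$k$ approximations cannot work for all $k$.
\end{itemize}

\section{Related Work}

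\subsection{Knowledge distillation}
\cite{HVD} distills the predictions of the teacher, while \cite{Park,Peng,Tung} distill pairwise relations inside a mini-batch. The landmark loss, the use of class centers and the bound in Eqn.~\ref{eq:goal} are due to \cite{QLH}. We know of no proof of that bound other than the original one.

\subsection{Nystr\"om method}
The Nystr\"om method was brought to kernel machines in \cite{WS}, and its error under column sampling is analyzed in \cite{DM,KMT}. Its sensitivity to perturbations has been studied in the wider setting of CUR decompositions. For example, \cite{Pan} perturbs the three factors one at a time. \cite[Theorem~4.6]{HH} treats a truncated middle factor when one matrix has rank exactly $k$ and the perturbation is small. We assume neither.

Our argument is closest to classical work on Schur complements. The untruncated Nystr\"om residual is a Schur complement, and hence the minimum of a quadratic matrix expression in the semidefinite order~\cite{AT,LM}. We borrow that expression, together with the familiar device of testing one minimization problem at the solution of another. For $k=m$, the three correction terms in Eqn.~\ref{eq:M} below are those in the first-order expansion of a Schur complement; see \cite{Stewart}. Passing from two-sided semidefinite bounds to norm bounds is also standard; see, e.g., \cite{BK}. What we add is the observation that these ideas suffice for Eqn.~\ref{eq:goal} at every rank. Everything the proof needs from them is derived in place.

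\section{Kernel Matrix Transfer with Shared Coefficients}
Let the columns of $X_S\in\R^{d_S\times n}$ and $X_T\in\R^{d_T\times n}$ be the features of the examples in the two networks, and let the columns of $D_S\in\R^{d_S\times m}$ and $D_T\in\R^{d_T\times m}$ be the landmark points. A formula without the subscript $S$ or $T$ applies to either network. Define
\[K=X^\top X,\qquad C=X^\top D,\qquad W=D^\top D,\]
and put $\Delta=C_S-C_T$.

For symmetric matrices, $Y\preceq Z$ means that $Z-Y$ is positive semidefinite. We write $\|\cdot\|_2$ for the spectral norm. Multiplying a matrix by $Y$ on either side increases its Frobenius norm by a factor of at most $\|Y\|_2$.

\subsection{Nystr\"om Approximation}
In the standard setting, the landmarks are the features of $m$ distinct examples, the same for both networks. Then $W_S-W_T$ is a submatrix of $\Delta$, so
\begin{equation}\label{eq:sub}
\|W_S-W_T\|_F\le\|\Delta\|_F.
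\end{equation}

Write $W=\sum_{j=1}^m\lambda_ju_ju_j^\top$ with orthonormal $u_j$ and $\lambda_1\ge\dots\ge\lambda_m$. For $1\le k\le m$ with $\lambda_k>0$, the rank-$k$ Nystr\"om approximation is
\[\widetilde K^k=CW_k^+C^\top,\qquad W_k^+=\sum_{j=1}^k\lambda_j^{-1}u_ju_j^\top.\]
Ties among eigenvalues may be broken arbitrarily. The definition gives
\begin{equation}\label{eq:pinv}
W_k^+WW_k^+=W_k^+,\qquad \|W_k^+\|_2=1/\lambda_k.
\end{equation}

As in the proof in \cite{QLH}, $\varepsilon$ is any number with
\begin{equation}\label{eq:eps}
\|K_S-\widetilde K_S^k\|_F\le\varepsilon,\qquad \|K_T-\widetilde K_T^k\|_F\le\varepsilon.
\end{equation}
The analysis is deterministic, so any sampling guarantee for these errors can be substituted on the event where it holds. Section~\ref{sec:eps} explains why $\varepsilon$ has to be read in this way.

\subsection{Gram Matrix Transfer}
The following theorem contains Eqn.~\ref{eq:goal}.

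\begin{thm}\label{thm:main}
Let the landmarks satisfy Eqn.~\ref{eq:sub} and let $\varepsilon$ satisfy Eqn.~\ref{eq:eps}. If $\|C_S\|_F,\|C_T\|_F\le c$ and the $k$-th largest eigenvalues of $W_S$ and $W_T$ are at least $1$, then
\[\|K_S-K_T\|_F\le\sqrt2\,\big(\varepsilon+(c^2+2c)\|C_S-C_T\|_F\big).\]
\end{thm}

\begin{proof}
Take the student's coefficients $A=W_{kS}^+C_S^\top$, for which $\|A\|_2\le c$ by Eqn.~\ref{eq:pinv}. With this same $A$ in both networks, form
\begin{align*}
G&=(X-DA)^\top(X-DA)\\
&=K-CA-A^\top C^\top+A^\top WA.
\end{align*}
For the student, each of the three products equals $\widetilde K_S^k$ by Eqn.~\ref{eq:pinv}, so $G_S=K_S-\widetilde K_S^k$. For the teacher, we use only $G_T\succeq0$. Subtracting the two expansions gives $K_S-K_T=M-G_T\preceq M$, where
\begin{equation}\label{eq:M}
M=G_S+\Delta A+A^\top\Delta^\top-A^\top(W_S-W_T)A.
\end{equation}
By Eqns.~\ref{eq:sub} and~\ref{eq:eps},
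\[\|M\|_F\le b:=\varepsilon+(2c+c^2)\|\Delta\|_F.\]
Exchanging the two networks gives a symmetric $N$ with $K_T-K_S\preceq N$ and $\|N\|_F\le b$.

Now work in an orthonormal basis in which $K_S-K_T$ is diagonal; this changes no Frobenius norm. Its $i$-th diagonal entry lies between $-N_{ii}$ and $M_{ii}$. Hence
\[\|K_S-K_T\|_F^2\le\sum_i\big(M_{ii}^2+N_{ii}^2\big)\le2b^2.\qedhere\]
\end{proof}

Theorem~\ref{thm:main} allows $W_S$ and $W_T$ to be singular, so there may be more landmarks than feature dimensions. It requires no gap between the $k$-th eigenvalue and the next one.

\subsection{Landmark Selection}\label{sec:land}
The way the landmarks are chosen enters only through Eqn.~\ref{eq:sub}. That inequality holds whenever
\[D_S=X_SP,\qquad D_T=X_TP,\qquad\|P\|_2\le1,\]
because then $W_S-W_T=P^\top\Delta$.

For sampled landmarks, the columns of $P$ are distinct coordinate vectors. For class centers, $P_{il}=1/n_l$ if example $i$ belongs to class $l$, of size $n_l$, and $P_{il}=0$ otherwise. In this case $P^\top P=\diag(1/n_1,\dots,1/n_m)\preceq I$. Thus Theorem~\ref{thm:main} also covers the landmarks recommended in \cite{QLH}, for which $W$ need not be a submatrix of $C$.

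\subsection{Connection to the Original Analysis}\label{sec:conn}
The proof in \cite{QLH} has four steps.
\begin{enumerate}
\item Reduce the problem to $\|\widetilde K_S^k-\widetilde K_T^k\|_F$.
\item Replace the factors of $CW_k^+C^\top$ one at a time.
\item Show $\|W_{kS}^+-W_{kT}^+\|_F\le\|W_{kS}-W_{kT}\|_F$, where $W_k=\sum_{j\le k}\lambda_ju_ju_j^\top$, by the exchange argument.
\item Bound $\|W_{kS}-W_{kT}\|_F$ by $\|\Delta\|_F$.
\end{enumerate}
When $k=m$, the third step can be shortened with the textbook identity
\[W_S^{-1}-W_T^{-1}=W_S^{-1}(W_T-W_S)W_T^{-1}.\]
This shortcut does not yield the whole theorem, since the fourth step can fail for $k<m$ (Section~\ref{sec:trunc}). For invertible $W$, one could reduce to $k=m$ by showing $0\preceq K-\widetilde K^m\preceq K-\widetilde K^k$ and passing to norms. However, that repair already uses the positivity of a residual and a passage from order to norm, on top of the four steps. Our proof shows that these two ingredients are enough by themselves.

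Finally, Eqn.~\ref{eq:goal} leaves its constant unspecified, but the calculation in \cite{QLH} leads to $3c^2$. Our constant is smaller when $c\ge2$. For completeness, it can be made smaller for every $c$ when $D=XP$ as in Section~\ref{sec:land}. Indeed, $AP=W_{kS}^+W_S$ and $APA=A\ne0$, so $\Pi=PA$ is a nonzero idempotent. Every idempotent other than $0$ and $I$ satisfies $\|I-\Pi\|_2=\|\Pi\|_2$~\cite{Szyld}. Hence $\|I-\Pi\|_2\le c$, and also $c\ge\|\Pi\|_2\ge1$. The last two terms of Eqn.~\ref{eq:M} combine into $A^\top\Delta^\top(I-\Pi)$, which gives the constant $\sqrt2(c+c^2)<3c^2$. Theorem~\ref{thm:main} does not rely on this refinement.

\section{Examples}
We examine the parts of the statement one at a time. Any positive semidefinite matrix is a Gram matrix, so for sampled landmarks it suffices to specify $K_S$ and $K_T$.

\subsection{Effect of Truncation}\label{sec:trunc}
Let $n=m=2$, $k=1$, $t>0$ and
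\[K_S=\diag(2+t,2),\qquad K_T=\diag(2,2+t).\]
Here $C=W=K$ and $\widetilde K^k=W_k$. We have $\|\Delta\|_F=\sqrt2\,t$, whereas
\[\|\widetilde K_S^k-\widetilde K_T^k\|_F=\|W_{kS}-W_{kT}\|_F=\sqrt2\,(2+t).\]
So the fourth step in Section~\ref{sec:conn} fails. Letting $t\to0$ shows moreover that the quantity left by the first step is not $\OO(\|\Delta\|_F)$.

\subsection{Effect of the Nystr\"om Error}\label{sec:eps}
In \cite{QLH}, the symbol $\varepsilon$ first denotes a bound $\OO(m^{-1/4})\|K\|_F$ on the \emph{excess} of the Nystr\"om error over the best rank-$k$ error. Their Corollary~1 and the proof of their Theorem~2 then use it for the \emph{whole} error, as in Eqn.~\ref{eq:eps}. The two meanings agree for kernel matrices of rank at most $k$. In general, only the second makes Eqn.~\ref{eq:goal} true.

To see this, take $K_S=3I_n$, $K_T=2I_n$ and any $m$ sampled landmarks. The assumptions hold with $c=3\sqrt m$. Both Nystr\"om approximations are best rank-$k$ approximations, so the excess is zero. Yet $\|K_S-K_T\|_F=\sqrt n$ is unbounded in $n$, while $\|\Delta\|_F=\sqrt m$. Setting $\varepsilon=\gamma m^{-1/4}\|K_S\|_F$ for a constant $\gamma$ does not help: fix $m>(6\gamma)^4$ and let $n\to\infty$.

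\subsection{Effect of Landmark Points}
A link between the two sets of landmarks, such as Eqn.~\ref{eq:sub}, is necessary. Take $n=m=k=1$ and the scalars $X_S=D_T=2$, $X_T=D_S=3$. Then $C_S=C_T=6$, both $W_S$ and $W_T$ exceed $1$, and both approximations are exact. Nevertheless, $K_S=4$ and $K_T=9$.

\subsection{Tightness of the Constants}
Let $m=k=1$, with the first example as the landmark. For
\[K_S=\diag(2,\varepsilon,0),\qquad K_T=\diag(2,0,\varepsilon),\]
both Nystr\"om errors equal $\varepsilon$, $\Delta=0$ and $\|K_S-K_T\|_F=\sqrt2\,\varepsilon$. So the factor $\sqrt2$ is optimal. For
\[K_S=\begin{bmatrix}2&s\\ s&s^2/2\end{bmatrix},\qquad
K_T=\begin{bmatrix}3&s\\ s&s^2/3\end{bmatrix},\]
both errors vanish, $\|\Delta\|_F=1$, and we may take $c^2=s^2+9$. Since $\|K_S-K_T\|_F\ge s^2/6$, the coefficient of $\|\Delta\|_F$ must grow quadratically in $c$.

\section{Conclusions}
In this work, we reprove the kernel matrix transfer theorem of \cite{QLH} by sharing one set of reconstruction coefficients between the two networks. This removes the comparison of pseudo inverses and treats all truncation ranks at once. The resulting bound holds under a weaker eigenvalue assumption, has the optimal factor on the Nystr\"om error, and has the optimal order in $c$.

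\end{document}
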